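\documentclass[a4paper, 11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\env}{\underline{r}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Worst}{Worst}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\title{Decision-focused predictions via quasiconvex relaxation:\\
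the approximability of pessimistic regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision-focused predictor is trained to minimize the regret of the decisions it induces. For a linear predictor and a nominal linear program, this is an NP-complete pessimistic bilevel problem. We study how well it can be approximated. The answer is governed by the \emph{convexity gap} $\kappa\in[1,\infty]$, the largest factor by which the regret of a sum of predictions can exceed the regrets of its terms.

We show that the quasiconvex envelope of the pessimistic regret has a compact linear programming description. For every polytope given by inequalities, arbitrary features and finite $\kappa$, this yields polynomial-time algorithms with ratio $\kappa$ for the worst regret over the observations and $(d+1)\kappa$ for the average regret, where $d$ is the number of parameters. We prove lower bounds for every fixed polytope and every nonconstant objective, provided the data may also contain multiples of one fixed cost vector exposing each vertex. For the worst regret, improving on $\kappa$ is NP-hard. The average regret is $\kappa$ times as hard to approximate as weighted halfspace learning: up to polynomial changes of instance size, a ratio $\alpha$ for that problem gives ratio $\alpha\kappa$, and an NP-hard gap $\alpha$ gives an NP-hard gap $(1-\varepsilon)\alpha\kappa$. In particular, zonotopes are approximable on all data. Unless $\mathrm P=\mathrm{NP}$, shortest paths and bipartite matchings admit no ratio exponential in a polynomial of the numbers of features and observations, even when all optimal decisions are unique.
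\end{abstract}

\section{Introduction}

The objective of a linear program is often unknown when the decision is due, and has to be forecast from features. \emph{Decision-focused learning} (DFL) fits the forecast by the regret of the resulting decisions rather than by its prediction error \cite{EG}. Bucarey, Calder\'on, Mu\~noz and Semet \cite{BCMS} wrote the exact training problem as a pessimistic bilevel program. For linear predictors they established NP-completeness. They also showed that zero regret can be detected in polynomial time if every observed cost vector has a unique optimal solution, and conjectured that this becomes NP-hard without uniqueness. In their experiments, heuristics often reduced the training regret substantially, but a global solver could not certify how much room was left.

This raises the question of how close to the minimum regret an efficient algorithm can get. NP-completeness does not distinguish between nominal problems, since it already holds for a single binary decision. The zero-regret test gives no information once the minimum is positive, however small it is.

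We answer the question in terms of one number $\kappa$, which depends on the polytope and the observed costs but not on the features. For linear predictors, our contributions are as follows. (i) We describe the quasiconvex envelope of the pessimistic regret by a linear system of polynomial size, for every polytope given by inequalities (Theorem~\ref{thm:envelope}). (ii) For finite $\kappa$, we obtain polynomial-time algorithms with ratio $\kappa$ for the worst regret and $(d+1)\kappa$ for the average regret of a model with $d$ parameters. Both return a lower bound on the optimum (Theorems~\ref{thm:worst} and~\ref{thm:average}). (iii) For every fixed polytope, we turn the convexity gap of any cost vector into a hardness gap, on data that may also contain costs exposing single vertices (Theorem~\ref{thm:hard}). Thus $\kappa$ is the exact approximability threshold for the worst regret. (iv) For the average regret, we show that algorithms and hardness gaps for halfspace learning both transfer with a factor $\kappa$, the latter up to $1-\varepsilon$ (Theorem~\ref{thm:transfer} and Corollary~\ref{cor:average}). The approximability of halfspace learning itself is a separate problem, which we do not settle. (v) We deduce that each fixed polytope either admits ratio $O(d)$ on all data or is inapproximable even on data with unique optimal solutions (Corollary~\ref{cor:dichotomy}).

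\subsection{Problem setting}

Let $V=\{v\in\R^n: Av\ge b\}$ be a rational polytope with at least two vertices, and let $a_1^\top,\dots,a_m^\top$ be the rows of $A$. We discard inequalities that are tight nowhere on $V$. Write $z^*(c)=\min_{v\in V}c^\top v$, and let $V^*(c)$ be the optimal face. Under the true cost $c$, the regret of a decision $v$ and the \emph{pessimistic regret} of a prediction $p\in\R^n$ are
\[
\Delta_c(v):=c^\top v-z^*(c),\qquad r_c(p):=\max_{v\in V^*(p)}\Delta_c(v).
\]

A data set $\D$ consists of $N$ rational observations $(X^i,c^i)$, with $X^i\in\R^{n\times d}$. The parameters $\omega\in\R^d$ predict $X^i\omega$. This includes the \emph{matrix model} of \cite{BCMS}, which predicts $\omega x^i$ from features $x^i\in\R^K$ and a matrix $\omega\in\R^{n\times K}$; there $d=nK$. Our algorithms apply to the general model, and our hardness results hold for the matrix model. We consider
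\[
\Regret(\D,\omega):=\frac1N\sum_{i\in[N]}r_{c^i}(X^i\omega),\qquad
\Worst(\D,\omega):=\max_{i\in[N]}r_{c^i}(X^i\omega).
\]
The first is the objective of \cite{BCMS}. The second is the extreme case of the tail objectives in \cite{CVaR}. Both take finitely many values, so their minima are attained. An algorithm has \emph{ratio} $\alpha$ if the objective value of its output is at most $\alpha$ times the minimum.

\begin{definition}
The \emph{convexity gap} $\kappa(c)$ is the least $\kappa\ge1$ such that
\[
r_c(p^1+\dots+p^k)\le\kappa\,\max_{j\in[k]}r_c(p^j)\qquad\text{for all $k\ge1$ and all }p^1,\dots,p^k\in\R^n.
\]
If no such number exists, $\kappa(c):=\infty$. For a data set, $\kappa(\D):=\max_i\kappa(c^i)$.
\end{definition}

Since $r_c$ takes finitely many values and is invariant under positive scaling, $\kappa(c)$ is finite exactly when the predictions of regret zero form a convex set.

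We compare regret minimization with the following problem, which we call HALFSPACE. An instance $Y$ consists of rational vectors $y^1,\dots,y^B\in\R^D$ with rational weights $\beta_q>0$. The task is to find $\theta\in\R^D$ minimizing the total weight of the indices $q$ that violate $\theta^\top y^q>0$. We denote the minimum by $\opt(Y)$. This is regret minimization for $V=[0,1]$, where all convexity gaps equal $1$.

\subsection{Importance of near-ties}

Consider the triangle $V=\{v\ge0: v_1+v_2\le1\}$ and the cost $c=(-1,-1+\gamma)^\top$, with $0<\gamma\le1$. The prediction $(-1,2)^\top$ selects the vertex $(1,0)$ and has regret $0$. The prediction $(2,-1)^\top$ selects $(0,1)$ and has regret $\gamma$. Their sum selects the origin and has regret $1$. Hence $\kappa(c)\ge1/\gamma$.

The optimal solution is unique for every $\gamma>0$, so zero regret remains easy to detect. But a model that is to have \emph{small} regret has two good options for this observation, and averaging them gives the worst decision. Our results show that this effect accounts for the entire difference in approximability between regret minimization and halfspace learning.

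\subsection{Literature review}

\paragraph{Decision-focused learning.}
The SPO+ loss \cite{EG} is a convex upper bound on the regret. A surrogate for misspecified models is studied in \cite{Bennouna}. Methods that work with the exact regret include line search \cite{Guler}, the quadratic reformulation of \cite{BCMS}, and cut generation \cite{Jimenez}. To our knowledge, no polynomial-time method for general polytopes comes with a multiplicative guarantee on the regret. Requiring a prediction to lie in the normal cone of the true optimum is an idea from inverse optimization, used in \cite{Sun} and in the zero-regret test of \cite{BCMS}. Our relaxation extends the latter system to every level of regret.

\paragraph{Approximability.}
HALFSPACE has NP-hard gaps of every constant size \cite{ABSS,GR}. Helly's theorem gives a ratio linear in the dimension for minimizing the number of violated inequalities \cite{AK}. Our algorithm combines that use of Helly's theorem with the primal-dual accounting of \cite{BE}. On the triangle, zero regret with ties contains the consistency problem for two halfspaces, so for that polytope the conjecture of \cite{BCMS} can be read off from \cite{BR}; see also \cite{KS}. Our reduction distinguishes a single dominant weight from well-spread weights, as is standard in PCP reductions. The principle of converting the gap of a relaxation into hardness is familiar from constraint satisfaction \cite{Raghavendra}, although here it needs no unique games assumption.

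\section{Complexity results}

We say that $p$ \emph{exposes} a face if $V^*(p)$ is that face. The vectors exposing a vertex $v$ form a nonempty open convex cone $\mathcal N(v)$, and the union of these cones is dense. By LP duality, the closure of $\mathcal N(v)$ is generated by the rows $a_j$ active at $v$. We also use two standard facts: $V^*(p')\subseteq V^*(p)$ for all $p'$ close to $p$, and, for large $M$, the face $V^*(Mp+p')$ consists of the minimizers of $p'$ over $V^*(p)$. By the first fact, the sublevel sets
\[
S_c(t):=\{p: r_c(p)\le t\},\qquad t\ge0,
\]
are open. As they are invariant under positive scaling, $\conv S_c(t)$ is the set of nonempty finite sums of elements of $S_c(t)$.

\subsection{Witnesses for the convexity gap}

A \emph{pattern} is a tuple of vertices $(u_1,\dots,u_k;v)$, with $k\le n+1$, for which there are rational \emph{witnesses} $p^j\in\mathcal N(u_j)$ satisfying $\sum_jp^j\in\mathcal N(v)$. There are finitely many patterns, and they do not depend on a cost vector.

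\begin{lemma}\label{lem:pattern}
If $c$ is not constant on $V$, there is a pattern such that $R:=\Delta_c(v)>0$ and $t:=\max_j\Delta_c(u_j)$ satisfy $R/t=\kappa(c)$, where $R/0=\infty$.
\end{lemma}

\begin{proof}
The function $r_c$ takes finitely many values and is positive somewhere. Hence there are vectors $p^j\in S_c(t')$ whose sum has regret $R>0$, with $R/t'=\kappa(c)$. By Carath\'eodory's theorem, we may assume that there are at most $n+1$ of them. Let $v$ be a vertex of $V^*(\sum_jp^j)$ with $\Delta_c(v)=R$. Add to $p^1$ a small vector of $\mathcal N(v)$. Then $p^1$ stays in the open set $S_c(t')$, and the sum enters $\mathcal N(v)$. A further small perturbation preserves these properties and makes each $p^j$ a rational vector exposing a vertex $u_j$. Now $t\le t'$, while $R/t\le\kappa(c)$ by definition.
\end{proof}

\subsection{Hardness of approximation}

In this subsection, $V$ is fixed and we use the matrix model. For every vertex $u$, fix an arbitrary rational vector $c_u\in\mathcal N(u)$. We call these vectors \emph{anchors}. The next lemma says that observations with anchor costs can impose linear inequalities on $\omega$. Its proof is in Appendix A.

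\begin{lemma}\label{lem:enforce}
After a rational affine change of coordinates, which preserves regrets and convexity gaps, $V$ is a full-dimensional product $V_1\times\dots\times V_F$ with the following property. Take any strict homogeneous rational linear inequality in the entries of the rows of $\omega$ that belong to one factor. In polynomial time, one can add $O(1)$ new features and $O(1)$ observations with anchor costs, such that the inequality holds if and only if the new columns of $\omega$ can be chosen to give all the new observations regret zero.
\end{lemma}

An instance of \emph{label cover} consists of a bipartite graph with edge set $E$ and a map $\pi_e:[L]\to[L]$ for each edge. A labeling of the nodes by $[L]$ satisfies $e=(\nu,\nu')$ if $\pi_e$ sends the label of the left node $\nu$ to the label of the right node $\nu'$. We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz}. For every $\tau>0$ there are a constant $L$ and a polynomial-time map from 3SAT formulas to label cover instances such that all edges can be satisfied if the formula is satisfiable, and at most a fraction $\tau$ otherwise.

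\begin{theorem}\label{thm:hard}
Fix $V$, its anchors, and $\varepsilon\in(0,1)$. There is a polynomial-time algorithm that takes a 3SAT formula $\Phi$, a HALFSPACE instance $Y$, and a rational cost vector $c$ that is not constant on $V$. It returns an integer $H\ge1$, numbers $R>0$ and $t\ge0$ with $R/t=\kappa(c)$, and a data set $\D$ for the matrix model, whose costs are positive multiples of $c$ or of anchors, such that:
\begin{enumerate}[label=(\roman*)]
\item If $\Phi$ is satisfiable, some $\omega$ has $N\cdot\Regret(\D,\omega)\le tH\opt(Y)$.
\item Otherwise, every $\omega$ has $N\cdot\Regret(\D,\omega)\ge(1-\varepsilon)RH\opt(Y)$.
\end{enumerate}
Let $Y_0$ be the instance consisting of the zero vector with weight $1$. If $Y=Y_0$, then moreover $\Worst(\D,\omega)\le t$ in (i) and $\Worst(\D,\omega)\ge R$ in (ii). The numbers $N$ and $K$ are bounded by a polynomial in the sizes of $\Phi$ and $Y$, independently of $c$.
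\end{theorem}

\begin{proof}
We work in the coordinates of Lemma~\ref{lem:enforce}. The block of a vector $p$ belonging to the factor $V_s$ is denoted by $p_{[s]}$. The pessimistic regret over $V$ is the sum of the pessimistic regrets over the factors.

\emph{Constants.} For every pattern, fix witnesses of Euclidean norm at most $1$, and let $\bar p$ be their average. Choose a rational $\delta>0$ such that, for every pattern, the closed ball of radius $2\delta$ around $\bar p$ lies in $\mathcal N(v)$. Put
\[
\eta:=\frac{\delta}{2n},\qquad \tau:=\frac{\varepsilon\delta^2}{4n}.
\]
Given $c$, find by enumeration a pattern as in Lemma~\ref{lem:pattern}, with witnesses $p^1,\dots,p^k$. This defines $R$ and $t$. Let $p^0$ be the anchor of a vertex of $V^*(c)$, scaled to have norm at most $1$. Map $\Phi$ to a label cover instance with parameter $\tau$.

\emph{Construction.} We use scalar variables $\lambda_0$, $\theta_1,\dots,\theta_D$, and $\lambda_{q,\nu,\ell}$ for each $q\in[B]$, node $\nu$ and label $\ell$. Write $\sigma_{q,\nu}:=\sum_\ell\lambda_{q,\nu,\ell}$. Each scalar variable gets a feature, and hence a column of $\omega$. Its \emph{value in factor $s$} is the first entry of block $s$ of that column. Thus each factor has its own copy of the variables.

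For every $q\in[B]$, every edge $e=(\nu,\nu')$ and every map $h:[L]\to[k]$, create another feature, with unit vector $x_{q,e,h}$, and the \emph{test observation} $(x_{q,e,h},\beta_qc)$. There are $H:=|E|k^L$ tests for each $q$. In every factor $s$, impose the following inequalities for all $q$, $e=(\nu,\nu')$, $\ell$ and $h$:
\begin{subequations}\label{eq:system}
\begin{gather}
\lambda_0>0,\qquad \lambda_{q,\nu,\ell}>0,\qquad\lambda_{q,\nu',\ell}>0,\label{eq:pos}\\
\theta^\top y^q+\sigma_{q,\nu}>\lambda_0,\label{eq:slack}\\
2\lambda_{q,\nu',\pi_e(\ell)}>\lambda_{q,\nu,\ell},\qquad 2\sigma_{q,\nu}>\sigma_{q,\nu'},\label{eq:lc}\\
\Big\|\Big(\omega x_{q,e,h}-\eta\lambda_0p^0-\sum_{\ell\in[L]}\lambda_{q,\nu,\ell}\,p^{h(\ell)}\Big)_{[s]}\Big\|_\infty<\eta\,\sigma_{q,\nu}.\label{eq:test}
\end{gather}
\end{subequations}
Each is a conjunction of strict homogeneous linear inequalities within one factor. We impose them through Lemma~\ref{lem:enforce}, with separate new features for each inequality, and call the resulting observations \emph{auxiliary}. We scale their costs so that any positive regret on one of them is at least $RH\sum_q\beta_q$. Since $k$ and $L$ are bounded by constants, the claims on size and running time hold.

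\emph{Proof of (i).} Take a labeling that satisfies all edges. We give the variables the same values in all factors. Let $\lambda_0=1$, and let $\theta$ be optimal for $Y$, scaled so that $\theta^\top y^q>1$ for every satisfied index $q$. Set $\lambda_{q,\nu,\ell}=M_q$ if $\ell$ is the label of $\nu$, and $\lambda_{q,\nu,\ell}=\zeta M_q$ otherwise. Here $\zeta>0$ is small, and $M_q>0$ is small if $q$ is satisfied and large if $q$ is violated. Choose the test columns so that the left-hand side of \eqref{eq:test} vanishes. Then \eqref{eq:system} holds, so the auxiliary observations can be given regret zero.

If $q$ is satisfied, its tests have predictions close to $\eta p^0$, and hence regret zero. If $q$ is violated, each of its tests has a prediction that, divided by $M_q$, is close to a witness $p^j$. Its regret is therefore at most $\beta_qt$. This proves (i), including the claim for $Y_0$.

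\emph{Proof of (ii).} If an auxiliary observation has positive regret, both bounds hold. So assume that \eqref{eq:system} holds. Fix a factor $s$ and consider the values of the variables in that factor. The indices $q$ with $\theta^\top y^q\le0$ have total weight at least $\opt(Y)$. Fix one of them. By \eqref{eq:pos}, the numbers $\mu_{\nu,\ell}:=\lambda_{q,\nu,\ell}/\sigma_{q,\nu}$ form a probability distribution on the labels of each non-isolated node.

We first show that these distributions are well spread. Give each left node a label maximizing $\mu_{\nu,\ell}$, and give each right node a random label drawn from its distribution. By \eqref{eq:lc}, $\mu_{\nu',\pi_e(\ell)}>\mu_{\nu,\ell}/4$. As no labeling satisfies more than a fraction $\tau$ of the edges, a uniformly random edge $e=(\nu,\nu')$ has
\[
\mathbb E_e\max_\ell\mu_{\nu,\ell}\le4\tau .
\]
For uniformly random $h$, the vectors $p^{h(\ell)}$ are independent, with mean $\bar p$ and norm at most $1$. Hence
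\[
\mathbb E_{e,h}\Big\|\sum_\ell\mu_{\nu,\ell}\,p^{h(\ell)}-\bar p\Big\|_2^2\le\mathbb E_e\sum_\ell\mu_{\nu,\ell}^2\le4\tau .
\]
By Markov's inequality, this norm is at most $\delta$ for all but a fraction $4\tau/\delta^2=\varepsilon/n$ of the pairs $(e,h)$. Also, $\sigma_{q,\nu}>\lambda_0$ by \eqref{eq:slack}. For the remaining pairs, \eqref{eq:test} therefore gives
\[
\Big\|\Big(\frac{\omega x_{q,e,h}}{\sigma_{q,\nu}}-\bar p\Big)_{[s]}\Big\|_2\le\delta+\eta+\eta\sqrt n\le2\delta .
\]
By the choice of $\delta$, block $s$ of the prediction exposes $v_{[s]}$ in $V_s$. So factor $s$ contributes $\beta_qR_s$ to the regret of this test, where $R_s$ is the regret of $v_{[s]}$ under $c_{[s]}$.

In total, factor $s$ contributes at least $(1-\varepsilon)R_sH\opt(Y)$. Since $\sum_sR_s=R$, we obtain (ii). If $Y=Y_0$, the only index is violated in every factor. There are at most $n$ factors, so by a union bound some test selects $v_{[s]}$ in all of them. That test has regret $R$.
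\end{proof}

\begin{corollary}\label{cor:worst}
Fix $V$, and let $\mathcal C$ be a set of rational cost vectors that is closed under positive rational scaling and contains a vector exposing each vertex. For every $1\le\alpha<\sup_{c\in\mathcal C}\kappa(c)$, minimizing the worst regret with ratio $\alpha$ is NP-hard on data with costs in $\mathcal C$.
\end{corollary}

\begin{proof}
Choose anchors in $\mathcal C$ and $c\in\mathcal C$ with $\kappa(c)>\alpha$. Apply Theorem~\ref{thm:hard} with $Y=Y_0$.
\end{proof}

\begin{corollary}\label{cor:average}
Suppose that a polynomial-time reduction maps each formula $\Phi$ to an instance $Y$ and a number $M>0$, with $\opt(Y)\le M$ if $\Phi$ is satisfiable and $\opt(Y)\ge\alpha M$ otherwise. Fix $V$ and $\varepsilon\in(0,1)$, and let $c$ be nonconstant on $V$. Then the average regret has an NP-hard gap $(1-\varepsilon)\alpha\kappa(c)$ on data whose costs are positive multiples of $c$ or of anchors. Both $\alpha$ and $c$ may depend on $\Phi$, as long as $c$ is computable in polynomial time.
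\end{corollary}

\begin{proof}
Theorem~\ref{thm:hard} separates total regret at most $tHM$ from total regret at least $(1-\varepsilon)\alpha RHM$.
\end{proof}

The hypothesis holds for every constant $\alpha$ \cite{ABSS,GR}. Note that the data sets above have $\kappa(\D)=\kappa(c)$ as soon as $\kappa(c)$ is at least the largest convexity gap of an anchor, which is a constant.

\section{A quasiconvex relaxation}

From now on $V$ may be part of the input, and is given by $A$ and $b$. The \emph{quasiconvex envelope} of the regret is
\[
\env_c(p):=\min\{t\ge0: p\in\conv S_c(t)\}.
\]
It is the largest function below $r_c$ whose sublevel sets are convex. By the definition of the convexity gap,
\begin{equation}\label{eq:sandwich}
\env_c\le r_c,\qquad\text{and}\qquad r_c\le\kappa(c)\,\env_c\quad\text{if }\kappa(c)<\infty .
\end{equation}
The set $S_c(t)$ may involve exponentially many normal cones. Its convex hull, however, is determined by the $m$ \emph{forcing costs}
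\[
f_j(c):=\min\{\Delta_c(v): v\in V,\ a_j^\top v=b_j\},\qquad j\in[m].
\]
Each is the optimal value of a linear program. Let $J_c(t):=\{j: f_j(c)\le t\}$, and let $C_c(t)$ be the cone generated by the rows $a_j$ with $j\in J_c(t)$.

\begin{theorem}\label{thm:envelope}
For every $c$ and every $t\ge0$,
\[
\{p:\env_c(p)\le t\}=\interior C_c(t)=\Big\{\sum_{j\in J_c(t)}\rho_ja_j:\ \rho_j>0\ \text{ for all }j\in J_c(t)\Big\}.
\]
In particular, every value of $\env_c$ is a forcing cost.
\end{theorem}

\begin{proof}
The minimum defining $f_j(c)$ is taken over a face, so it is attained at a vertex. Hence $j\in J_c(t)$ if and only if row $j$ is active at some vertex $v$ with $\Delta_c(v)\le t$. Therefore $C_c(t)$ is the sum of the closed cones $\overline{\mathcal N(v)}$ over these vertices. For the same vertices,
\[
\bigcup_v\mathcal N(v)\ \subseteq\ S_c(t)\ \subseteq\ \bigcup_v\overline{\mathcal N(v)} .
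\]
It follows that the closure of $\conv S_c(t)$ is $C_c(t)$. The convex hull of an open set is open, and an open convex set is the interior of its closure. This proves the first equality.

The cone $C_c(t)$ is full-dimensional, and it is a linear image of a nonnegative orthant. A linear map sends the relative interior of a convex set onto the relative interior of its image, which proves the second equality. Finally, $0$ is a forcing cost, and $J_c(t)$ changes only when $t$ reaches a forcing cost.
\end{proof}

For a set $I\subseteq[N]$ and \emph{levels} $t_i\ge0$, consider the linear system
\begin{equation}\label{eq:levels}
X^i\omega=\sum_{j\in J_{c^i}(t_i)}\rho^i_ja_j,\qquad \rho^i_j\ge1\quad\forall j\in J_{c^i}(t_i),\qquad\forall i\in I .
\end{equation}
By Theorem~\ref{thm:envelope} and homogeneity, \eqref{eq:levels} is feasible if and only if the convex sets
\[
\Omega_i(t_i):=\{\omega\in\R^d:\env_{c^i}(X^i\omega)\le t_i\},\qquad i\in I,
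\]
have a common point, and every solution gives such a point. For levels zero and unique optimal solutions, \eqref{eq:levels} is the system of \cite{BCMS}.

\section{Solution methods}

None of the following algorithms needs to know the convexity gap.

\subsection{The worst regret}

\begin{theorem}\label{thm:worst}
In polynomial time, one can compute $\omega$ and a lower bound $t\le\min_{\omega'}\Worst(\D,\omega')$ such that $\Worst(\D,\omega)\le\kappa(\D)\,t$ whenever $\kappa(\D)<\infty$.
\end{theorem}

\begin{proof}
Let $t$ be the smallest of the $Nm$ forcing costs for which \eqref{eq:levels} is feasible with $I=[N]$ and all levels equal to $t$. Let $\omega$ be a solution. For any $\omega'$, the number $\max_i\env_{c^i}(X^i\omega')$ is a forcing cost for which the system is feasible. So $t$ exists, and both claims follow from \eqref{eq:sandwich}.
\end{proof}

By Corollary~\ref{cor:worst}, this ratio is the best possible for every polytope and every family of costs considered there, unless $\mathrm P=\mathrm{NP}$. Theorem~\ref{thm:worst} also decides whether zero regret is achievable whenever $\kappa(\D)<\infty$. This condition is weaker than uniqueness of the optimal solutions, and it cannot be weakened further cost by cost. Indeed, by Theorem~\ref{thm:hard} with $t=0$, allowing any single $c$ with $\kappa(c)=\infty$ alongside the costs with unique optima makes the question NP-hard.

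\subsection{A primal-dual method for the average regret}

For the average regret, the observations need different levels. Algorithm~\ref{alg} finds a small set of observations in conflict and raises their levels together.

\begin{algorithm}[htbp]
\caption{Level-raising algorithm}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input} Training data $\D$, constraints $Av\ge b$.
\State Compute all forcing costs. Set $\Lambda\gets0$ and $t_i\gets0$ for all $i\in[N]$.
\While{\eqref{eq:levels} is infeasible for $I=[N]$}
\State Find an inclusion-minimal set $I$ for which \eqref{eq:levels} is infeasible.
\State $\delta\gets\min\{f_j(c^i)-t_i:\ i\in I,\ j\in[m],\ f_j(c^i)>t_i\}$
\State $\Lambda\gets\Lambda+\delta$, and $t_i\gets t_i+\delta$ for all $i\in I$.
\EndWhile
\State Return $\Lambda$ and a solution $\omega$ of \eqref{eq:levels} for $I=[N]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:average}
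Algorithm~\ref{alg} runs in polynomial time, and its output satisfies
\[
\frac{\Lambda}{N}\le\min_{\omega'}\Regret(\D,\omega')\qquad\text{and}\qquad\sum_{i\in[N]}\env_{c^i}(X^i\omega)\le(d+1)\Lambda .
\]
In particular, it has ratio $(d+1)\kappa(\D)$ whenever $\kappa(\D)<\infty$.
\end{theorem}

\begin{proof}
If $t_i$ is at least every forcing cost of $c^i$, then $\Omega_i(t_i)=\R^d$, and $i$ belongs to no minimal infeasible set. So $\delta$ is well defined and positive. In each iteration some level reaches a new forcing cost, so there are at most $Nm$ iterations. A minimal set is found with $N$ linear programs, by trying to delete the observations one at a time. The levels have polynomial size, since they are bounded by the forcing costs and share their common denominator.

By Helly's theorem, every minimal infeasible set has at most $d+1$ elements. Hence $\sum_it_i\le(d+1)\Lambda$ throughout, which gives the second inequality.

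For the first, fix $\omega'$ and put $\tau_i:=\env_{c^i}(X^i\omega')$. In each iteration the sets $\Omega_i(t_i)$, $i\in I$, have no common point. So some $i\in I$ has $\tau_i>t_i$. Since $\tau_i$ is a forcing cost of $c^i$, we have $\tau_i\ge t_i+\delta$. Charge the interval $(t_i,t_i+\delta]$ to this observation. The intervals charged to $i$ are disjoint and lie in $(0,\tau_i]$. Therefore $\Lambda\le\sum_i\tau_i\le N\cdot\Regret(\D,\omega')$. The ratio follows from \eqref{eq:sandwich}.
\end{proof}

The lower bound is valid even if $\kappa(\D)=\infty$, so it can be used to assess the output of any heuristic.

\begin{example}
The introductory instance of \cite{BCMS} uses the triangle $\{v\ge0:v_1+v_2\le1\}$, an affine model in one feature $x=0,1,2$, and the costs $(-3,-2)$, $(-2,-5)$, $(-2,0)$. The optimal vertices are $(1,0)$, $(0,1)$, $(1,0)$. The middle prediction is the average of the other two, so the three observations form a minimal infeasible set at level zero. Their positive forcing costs are $1$, $3$ and $2$. After one iteration with $\delta=1$, the first observation is unconstrained and the system is feasible. The resulting bound $1/3$ equals the optimal regret reported in \cite{BCMS}.
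\end{example}

\subsection{Reduction to halfspace learning}

The factor $d+1$ does not come from the polytope. The next result is the algorithmic counterpart of Corollary~\ref{cor:average}.

\begin{theorem}\label{thm:transfer}
Suppose that HALFSPACE has a polynomial-time algorithm with ratio $\alpha(B)$ on instances with $B$ inequalities, where $\alpha(B)$ is computable in time polynomial in $B$. Then the average regret can be minimized in polynomial time with ratio $\alpha(B)\kappa(\D)$ whenever $\kappa(\D)<\infty$, where $B=O(N(m+n))$.
\end{theorem}

\begin{proof}
For each $i$, compute a vertex $u^i$ of $V^*(c^i)$, and let $p^i\in\mathcal N(u^i)$ be the sum of the rows active there. Vertices have polynomial size, so we can compute a rational $\eta>0$ such that $p^i+e\in\mathcal N(u^i)$ whenever $\|e\|_\infty\le\eta(1+\max_j\|a_j\|_\infty)$.

The HALFSPACE instance has variables $\omega$, $\lambda$ and $\rho^1,\dots,\rho^N\in\R^m$. Its \emph{mandatory} inequalities are
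\[
\rho^i>0,\qquad\|X^i\omega-\lambda p^i-A^\top\rho^i\|_\infty<\eta\lambda\qquad\forall i\in[N].
\]
For every $i$ and every two consecutive values $t<t'$ among the forcing costs of $c^i$, it has the \emph{optional} inequality
\[
\sum_{j\notin J_{c^i}(t)}\rho^i_j<\eta\lambda,\qquad\text{with weight }t'-t .
\]

Suppose that the mandatory inequalities and this optional inequality hold. Then $\lambda>0$, and the choice of $\eta$ gives $X^i\omega\in\mathcal N(u^i)+C_{c^i}(t)\subseteq\interior C_{c^i}(t)$. Thus $\env_{c^i}(X^i\omega)\le t$. Consequently, any solution of the mandatory inequalities violates optional weight at least $\sum_i\env_{c^i}(X^i\omega)$.

Conversely, fix $\omega$ and put $\tau_i:=\env_{c^i}(X^i\omega)$. For small $\lambda>0$, we have $X^i\omega-\lambda p^i\in C_{c^i}(\tau_i)$ for all $i$. Write this vector as $A^\top\rho^i$, with $\rho^i\ge0$ supported on $J_{c^i}(\tau_i)$, and increase all entries of $\rho^i$ slightly. The mandatory inequalities now hold, and the violated optional weight is at most $\sum_i\tau_i$.

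Give each mandatory inequality a weight greater than $\alpha(B)$ times the total optional weight. An $\alpha(B)$-approximate solution violates none of them, so it minimizes $\sum_i\env_{c^i}(X^i\omega)$ with ratio $\alpha(B)$. We conclude by \eqref{eq:sandwich}.
\end{proof}

\section{Consequences for nominal problems}

\subsection{Arbitrary cost vectors}

To bound the convexity gap of all costs, it is enough to examine the rows of $A$.

\begin{proposition}\label{prop:rows}
For every $c$, we have $\kappa(c)\le(n+1)\max_{j\in[m]}\kappa(a_j)$.
\end{proposition}

\begin{proof}
Assume that $\kappa_0:=\max_j\kappa(a_j)$ is finite and that $c$ is not constant on $V$. Write $c=\sum_j\rho_ja_j$, with $\rho\ge0$ supported on the rows active at one optimal vertex. This vertex minimizes each of those rows, so $\Delta_c=\sum_j\rho_j\Delta_{a_j}$. Every pattern satisfies $\Delta_{a_j}(v)\le\kappa_0\sum_{l\le k}\Delta_{a_j}(u_l)$ for all $j$. Summing with the weights $\rho_j$ gives
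\[
\Delta_c(v)\le\kappa_0\sum_{l\le k}\Delta_c(u_l)\le(n+1)\kappa_0\max_l\Delta_c(u_l),
\]
and Lemma~\ref{lem:pattern} finishes the proof.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Fix $V$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa(a_j)<\infty$ for all $j$, then on all data the average regret can be minimized in polynomial time with ratio $O(d)$, and the worst regret with ratio $O(1)$.
\item Otherwise, deciding whether zero regret is achievable in the matrix model is NP-hard. Moreover, for every constant $C$, it is NP-hard to achieve ratio $2^{(N+K)^C}$ for either objective, even if every observed cost has a unique optimal solution.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:rows} and Theorems~\ref{thm:worst} and~\ref{thm:average}. For (b), let $\kappa(a_j)=\infty$. The first claim is Theorem~\ref{thm:hard} with $c=a_j$ and $Y=Y_0$. For the second, take a pattern with $\Delta_{a_j}(u_l)=0$ for all $l$ and $\Delta_{a_j}(v)>0$. For $\gamma>0$, the cost $c:=a_j+\gamma c_{u_1}$ exposes $u_1$, and $\Delta_c=\Delta_{a_j}+\gamma\Delta_{c_{u_1}}$. Hence $\kappa(c)=\Omega(1/\gamma)$. In Theorem~\ref{thm:hard}, $N$ and $K$ are polynomially bounded independently of $c$. So some $\gamma$ of polynomial size gives $\kappa(c)>2\cdot2^{(N+K)^C}$. Apply the theorem with $\varepsilon=1/2$ and $Y=Y_0$.
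\end{proof}

The condition in (a) is closely related to the local convexity of normal fans, introduced for other purposes in \cite{LR}. In case (b), data with unique optimal solutions have an easy zero-regret problem \cite{BCMS}, yet their minimum regret is inapproximable.

\begin{proposition}\label{prop:examples}
\begin{enumerate}[label=(\alph*)]
\item If $V$ is a zonotope, then $\kappa(c)\le n+1$ for all $c$. If $V$ is given by its generators, the average regret can be minimized in polynomial time with ratio $d+1$.
\item If $V$ has a triangular face, then it falls under Corollary~\ref{cor:dichotomy}(b).
\item Every $0/1$ polytope is a zonotope or has a triangular face.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $V=v_0+\sum_l[0,1]g_l$. The optimal face of a Minkowski sum is the sum of the optimal faces. So $r_c(p)$ is the sum over $l$ of the regret on $[0,1]$ with cost $g_l^\top c$ and prediction $g_l^\top p$. Each term has convexity gap $1$. Hence $r_c(\sum_jp^j)\le\sum_jr_c(p^j)$, and Lemma~\ref{lem:pattern} gives the bound. For the algorithm, apply Theorem~\ref{thm:average} on $[0,1]$ to the observations $(g_l^\top X^i,g_l^\top c^i)$.

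(b) Let $p$ expose a triangle with vertices $u,u',v$, and let $c$ expose the edge $uu'$. Choose $p'$ with $p'^\top u<p'^\top v<p'^\top u'$. For large $M$, the vectors $Mp+p'$ and $Mp-p'$ expose $u$ and $u'$, so they have regret zero. Their sum exposes the whole triangle. Thus $\kappa(c)=\infty$, and by Proposition~\ref{prop:rows} some row has an infinite gap.

(c) A two-dimensional face of a $0/1$ polytope projects injectively onto some pair of coordinates. It is therefore a triangle or a parallelogram. A polytope whose two-dimensional faces are all centrally symmetric is a zonotope \cite[Section 7.3]{Ziegler}.
\end{proof}

Part (a) covers boxes and the permutahedron, which models ranking. Part (b) covers both nominal problems of \cite{BCMS}. In a directed grid with at least $2\times3$ nodes, the three paths through a $2\times3$ subgrid, completed by a fixed route, span a face. In a matching polytope, so do the empty matching and two single edges that share a node.

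\subsection{Well-separated cost vectors}

Even for these polytopes, Algorithm~\ref{alg} has a guarantee when near-ties are rare. The \emph{separation} of $c$ is the difference between the two smallest costs of vertices, and is zero if the optimum is not unique.

\begin{corollary}
Let $V$ be any polytope, and suppose that $\Delta_{c^i}\le1$ on $V$ for all $i$. Let $G(\gamma)$ be the fraction of observations with separation less than $\gamma$. For every $\gamma>0$, the output of Algorithm~\ref{alg} satisfies
\[
\Regret(\D,\omega)\le G(\gamma)+\frac{d+1}{\gamma}\,\min_{\omega'}\Regret(\D,\omega').
\]
\end{corollary}

\begin{proof}
Suppose that $c^i$ has separation at least $\gamma$. Every prediction of regret less than $\gamma$ exposes the optimal vertex, and so does any sum of such predictions. Hence $\kappa(c^i)\le1/\gamma$. Use \eqref{eq:sandwich} and Theorem~\ref{thm:average} for these observations, and bound the other regrets by $1$.
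\end{proof}

For example, suppose that $G(\gamma)\le\phi\gamma$ for all $\gamma$, an empirical analogue of the noise condition in \cite{HKM}. If the minimum regret is $\mathrm{OPT}$, the algorithm then achieves regret at most $2\sqrt{\phi(d+1)\mathrm{OPT}}$.

\section{Conclusions}

For linear predictors, the convexity gap measures what a nominal polytope adds to the difficulty of approximating the regret. It is the loss incurred by passing to the quasiconvex envelope, which can be described by linear programming, and avoiding this loss is NP-hard. This determines the approximability of the worst regret exactly, and reduces that of the average regret to the case of a single binary decision.

Our guarantees concern the training regret and are worst-case bounds. We have not measured the strength of the lower bound in computational experiments. The algorithms need an explicit description of the polytope, and it is open whether an optimization oracle suffices. The hardness results apply to algorithms that return a linear model. They leave open whether a richer model can compete efficiently with the best linear one on a fixed polytope.

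\begin{thebibliography}{99}

\bibitem{AK} E.~Amaldi and V.~Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. \emph{Theoretical Computer Science}, 209, 1998.

\bibitem{ABSS} S.~Arora, L.~Babai, J.~Stern, and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{Journal of Computer and System Sciences}, 54, 1997.

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45, 1998.

\bibitem{BE} R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{Journal of Algorithms}, 2, 1981.

\bibitem{Bennouna} O.~Bennouna, J.~Zhang, S.~Amin, and A.~Ozdaglar. Addressing misspecification in contextual optimization. arXiv:2409.10479.

\bibitem{BR} A.~Blum and R.~L. Rivest. Training a 3-node neural network is NP-complete. \emph{Neural Networks}, 5, 1992.

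\bibitem{BCMS} V.~Bucarey, S.~Calder\'on, G.~Mu\~noz, and F.~Semet. Decision-focused predictions via pessimistic bilevel optimization: complexity and algorithms. arXiv:2312.17640.

\bibitem{EG} A.~N. Elmachtoub and P.~Grigas. Smart ``predict, then optimize''. \emph{Management Science}, 68, 2022.

\bibitem{Guler} A.~U. Guler, E.~Demirovi\'c, J.~Chan, J.~Bailey, C.~Leckie, and P.~J. Stuckey. Divide and learn: a divide and conquer approach for predict+optimize. arXiv:2012.02342.

\bibitem{GR} V.~Guruswami and P.~Raghavendra. Hardness of learning halfspaces with noise. \emph{SIAM Journal on Computing}, 39, 2009.

\bibitem{HKM} Y.~Hu, N.~Kallus, and X.~Mao. Fast rates for contextual linear optimization. \emph{Management Science}, 68, 2022.

\bibitem{Jimenez} D.~Jim\'enez, B.~K. Pagnoncelli, and H.~Yaman. Pessimistic bilevel optimization approach for decision-focused learning. arXiv:2501.16826.

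\bibitem{KS} S.~Khot and R.~Saket. On the hardness of learning intersections of two halfspaces. \emph{Journal of Computer and System Sciences}, 77, 2011.

\bibitem{LR} N.~C. Leung and V.~Reiner. The signature of a toric variety. \emph{Duke Mathematical Journal}, 111, 2002.

\bibitem{CVaR} J.~Mandi, S.~Berden, V.~Bucarey, C.~Dominguez, and T.~Guns. Risk-averse decision-focused learning: minimizing CVaR of regret. arXiv:2611.19575.

\bibitem{Oxley} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.

\bibitem{Raghavendra} P.~Raghavendra. Optimal algorithms and inapproximability results for every CSP? In \emph{Proceedings of STOC}, 2008.

\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27, 1998.

\bibitem{Sun} C.~Sun, S.~Liu, and X.~Li. Maximum optimality margin: a unified approach for contextual linear programming and inverse linear programming. In \emph{Proceedings of ICML}, 2023.

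\bibitem{Ziegler} G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}

\appendix
\section*{Appendix A: Proof of Lemma~\ref{lem:enforce}}

\begin{proof}
Write $V=v_0+QV'$, where $V'$ is full-dimensional and $Q$ is rational with full column rank. The regret of $p$ under $c$ on $V$ equals the regret of $Q^\top p$ under $Q^\top c$ on $V'$, and the map $\omega\mapsto Q^\top\omega$ is onto. So we may assume that $V$ is full-dimensional, and we may change coordinates freely. An \emph{edge direction} is a nonzero rational multiple of the difference of two adjacent vertices. The edge directions span $\R^n$.

Suppose that they all lie in the union of two complementary nonzero subspaces. Each subspace is spanned by the directions it contains, so we can choose rational coordinates in which the subspaces are $\R^{n_1}\times\{0\}$ and $\{0\}\times\R^{n_2}$. A vertex is optimal exactly when no incident edge improves the objective. Hence a vertex optimal for $(p_1,p_2)$ is also optimal for $(p_1,0)$ and for $(0,p_2)$. Therefore
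\[
z^*(p_1,p_2)=z^*(p_1,0)+z^*(0,p_2)\qquad\text{for all }p_1,p_2,
\]
which says that $V$ is the product of its two projections.

Repeating this step, we reach a product $V_1\times\dots\times V_F$ in which no factor splits further. The edge directions of a factor, taken up to scaling, then form a connected matroid. So any two nonparallel ones belong to a common minimal linearly dependent set \cite[Section 4.1]{Oxley}. We regard them as edge directions of $V$ by padding with zeros.

Call an inequality \emph{enforceable} if it has the property in the lemma. Below, $y,y',y_l$ are rational combinations of existing features, and $x',x'_l$ are the unit vectors of new features.

\emph{Step 1: $g^\top\omega y>0$ is enforceable for every edge direction $g$.} After a positive rescaling, $g=u'-u$ for adjacent vertices $u,u'$. Add the observations $(x'+y,c_u)$ and $(x'-y,c_{u'})$. If both have regret zero, their predictions expose $u$ and $u'$, respectively. Thus
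\[
g^\top(\omega x'+\omega y)>0>g^\top(\omega x'-\omega y),
\]
and $g^\top\omega y>0$. Conversely, suppose that $g^\top\omega y>0$, and let $\omega x'$ be a large multiple of a vector exposing the edge $uu'$. Then the two predictions expose $u$ and $u'$.

\emph{Step 2: $g^\top\omega y+g'^\top\omega y'>0$ is enforceable for edge directions $g,g'$ of one factor.} If they are parallel, use Step 1. Otherwise, take a minimal dependent set of edge directions $g_1,\dots,g_k$, scaled so that $\sum_lg_l=0$, with $g_1$ parallel to $g$ and $g_2$ parallel to $g'$. The inequality can be written as $\sum_lg_l^\top\omega y_l>0$, with $y_l=0$ for $l\ge3$. By minimality, the image of the map $p\mapsto(g_l^\top p)_{l\le k}$ consists of all vectors with coordinate sum zero. Hence the inequality holds if and only if some column $\omega x'$ satisfies
\[
g_l^\top\omega(x'+y_l)>0\qquad\forall l\in[k].
\]
These inequalities are enforceable by Step 1.

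\emph{Step 3: the general case.} Choose a basis $g_1,\dots,g_k$ of the factor's coordinate space consisting of edge directions. Any linear form in the entries of the corresponding rows of $\omega$ can be written as $\sum_lg_l^\top\omega y_l$. It is positive if and only if there are columns $\omega x'_l$ such that
\[
g_l^\top\omega y_l-g_1^\top\omega x'_l>0\quad\forall l\in[k],\qquad\text{and}\qquad g_1^\top\omega\sum_{l\in[k]}x'_l>0 .
\]
These inequalities are enforceable by Steps 1 and 2. The numbers of new features and observations depend only on $V$.
\end{proof}

\end{document}
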